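# Identification of Effective Diffusions from a Single Moving Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving averages of fixed width are used to learn homogenized Langevin equations from multiscale data. We ask how much of the effective equation is retained by one filtered value. For scalar diffusions whose drift is affine on a half-line and otherwise nonparametric, we prove two uniqueness theorems which hold for every width. First, the moving average is a complete instrument: no nonzero function of the current state with polynomial growth has vanishing conditional expectation given the average. Second, the stationary law of the moving average determines both the drift function and the diffusion coefficient, and Ornstein–Uhlenbeck processes are the only exception. Both theorems yield asymptotically unbiased nonparametric estimators which do not involve the scale-separation parameter.

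## 1 Introduction

Likelihood methods for a coarse-grained equation are biased when the data come from the underlying multiscale system [5]. Garegnani and Zanoni [1] remove this bias with a moving average, whose width can be chosen without knowing the fast scale. A window of fixed width, however, also mixes the slow dynamics. In this paper we ask whether the effective equation can still be identified from the one-time statistics of the filtered data.

### 1.1 Setup: Multiscale Langevin Dynamics and Moving Averages

Let $p$ be smooth and periodic, let $\sigma>0$, and consider the scalar equation

$$
dX^\varepsilon=b_s(X^\varepsilon)\,dt-\frac1\varepsilon p'\Big(\frac{X^\varepsilon}\varepsilon\Big)dt+\sqrt{2\sigma}\,dW. \tag{1.1}
$$

Its homogenized limit is

$$
dX=b(X)\,dt+\sqrt{2\Sigma}\,dW,\qquad b=\mathcal K b_s,\quad \Sigma=\mathcal K\sigma, \tag{1.2}
$$

where $\mathcal K^{-1}$ is the product of the averages of $e^{p/\sigma}$ and $e^{-p/\sigma}$ over a period. We take both processes stationary, and $b_s$ smooth, Lipschitz and dissipative. Then both are reversible and mixing, the moments of $X^\varepsilon(0)$ are bounded uniformly in $\varepsilon$, and $X^\varepsilon\to X$ in law on bounded time intervals (see [5], [6, Chapter 3] and [1, Section 4]).

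For a fixed width $\delta>0$ we define

$$
Z^\varepsilon(t)=\frac1\delta\int_{t-\delta}^tX^\varepsilon(r)\,dr,\qquad Z^\delta=\frac1\delta\int_0^\delta X(r)\,dr,
$$

and we denote the law of $Z^\delta$ by $\pi_{b,\Sigma}$.

### 1.2 Limits of the Known Estimators

In [1] the drift is $b=-A\cdot V'$ for a known basis $V=(V_1,\dots,V_N)$, and $A$ is estimated by solving

$$
\int_0^TV'(Z^\varepsilon)\big(dX^\varepsilon+\widehat A\cdot V'(X^\varepsilon)\,dt\big)=0. \tag{1.3}
$$

Thus $V'(Z^\varepsilon)$ acts as an instrumental variable. The matrix of this linear system is assumed to be invertible. This is a real restriction: for a double well, its limit is singular at some width (Section 3.1). It is natural to ask whether the choice of $V'(Z^\varepsilon)$ is at fault, or whether the moving average itself is blind to some drifts.

For $\Sigma$, one estimator of [1] needs a vanishing width tuned to $\varepsilon$. The other needs the drift estimator and the quadratic variation of the raw path. The raw histogram does not help, since the invariant law of (1.2) depends only on $b/\Sigma=b_s/\sigma$, which does not involve $p$. We ask whether the histogram of the filtered data contains more. Nonparametric estimation, and robust estimation of $\Sigma$ without the drift estimator, are both listed as open in [1, Section 5].

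### 1.3 Literature Review

Filtered data were introduced for this problem in [2], and were combined with eigenfunction estimators in [3] and with stochastic gradient descent in [4]. These analyses are parametric. The minimum distance estimator of [7] and the Hermite estimator of [8] use the raw invariant law, so that for (1.2) they have access to $b/\Sigma$ only. Instrumental variables for SDEs are also developed in [9]. Completeness is the standard identification condition in nonparametric instrumental regression [10], where it is usually assumed.

The coefficients of a scalar diffusion can be recovered from two-time laws [12], from local averages over shrinking windows [13] and, under a priori constraints, from exit times [15]. Instantaneous marginals determine the drift and diffusivity of a gradient diffusion only out of equilibrium [14]. The paper [16] inverts the time average of the laws of a diffusion, which differs from the law of its time average. In particle tracking, $\pi_{b,\Sigma}$ is the histogram of motion-blurred positions. It is explicit for harmonic traps [17], and the distortion of general potentials is studied in [18]. We are not aware of published uniqueness results for either of our questions.

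Several of our ideas have precedents. The local uniqueness argument is modelled on Simon's local Borg–Marchenko theorem [19], and one step uses the Phragmén–Lindelöf argument of Hardy's uncertainty principle [20]. Identifying a Gaussian variance through a support constraint has an analogue in deconvolution [21]. Our estimators use a continuum of moment conditions, as in [11] and [7].

### 1.4 Our Contributions

For drifts which are affine on a half-line, and for every $\delta>0$, we prove the following.

1. The moving average is a complete instrument for the current state. Consequently, (1.3) has a variant which needs no invertibility hypothesis and no finite basis.
2. The law $\pi_{b,\Sigma}$ determines the function $b$ and the number $\Sigma$, unless it is Gaussian. Unordered filtered values therefore suffice to estimate the whole effective equation.
3. Both results follow from an exact growth rate: the moment generating function of $Z^\delta$ reveals the last point at which two drifts with the same tail differ (Proposition 4.7).

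We prove uniqueness and consistency, and make no claim about rates of convergence.

### 1.5 Outline

Section 2 defines the estimators and states the results. Section 3 contains two examples, Section 4 the proofs, and Section 5 some open questions.

## 2 Identification from Filtered Data

Let $\gamma$ be the standard normal density, and let $\|f\|_*=\sup_x|f(x)|/(1+x^2)$.

### 2.1 Estimating the Drift Function

We replace $V'(Z^\varepsilon)$ in (1.3) by all trigonometric functions of $Z^\varepsilon$. For a candidate drift $\tilde b$ in a set $\mathcal B$, define

$$
R_T(\tilde b)(\xi)=\frac1T\int_\delta^Te^{i\xi Z^\varepsilon}\big(dX^\varepsilon-\tilde b(X^\varepsilon)\,dt\big),\qquad
\widehat b_T\in\operatorname*{arg\,min}_{\tilde b\in\mathcal B}\|R_T(\tilde b)\|_{L^2(\gamma)}. \tag{2.1}
$$

For $\mathcal B=\{-A\cdot V':A\in\mathbb R^N\}$ this is a linear least squares problem with matrix

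$$
\frac1{T^2}\int_\delta^T\!\!\int_\delta^Te^{-(Z^\varepsilon(r)-Z^\varepsilon(t))^2/2}\,V'(X^\varepsilon(r))\otimes V'(X^\varepsilon(t))\,dr\,dt. \tag{2.2}
$$

### 2.2 Estimating Both Coefficients from a Histogram

Let $\widehat\pi_n$ be the empirical law of $Z^\varepsilon(\Delta),\dots,Z^\varepsilon(n\Delta)$, for any spacing $\Delta\ge\delta$. Let $d$ be the $L^2(\gamma)$ distance between characteristic functions. For a set $\Theta$ of candidate pairs, define

$$
(\widehat b_n,\widehat\Sigma_n)\in\operatorname*{arg\,min}_{(\tilde b,\tilde\Sigma)\in\Theta}d\big(\widehat\pi_n,\pi_{\tilde b,\tilde\Sigma}\big). \tag{2.3}
$$

This estimator uses neither the raw path, nor $\Delta$, nor the order of the observations.

### 2.3 Statement of the Main Results

**Assumption 2.1.** We have $\Sigma>0$, and the drift $b$ satisfies:

1. $b\in C^\infty(\mathbb R)$ is Lipschitz continuous;
2. $xb(x)\le C_1-C_2x^2$ for some $C_1,C_2>0$;
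3. $b(x)=-a(x-m)$ for all sufficiently large $x$, for some $a>0$ and $m\in\mathbb R$.

The first two conditions are as in [1], and the third is additional. Neither $a$, nor $m$, nor the start of the half-line is assumed known. Any drift satisfying the first two conditions can be made to satisfy the third by a modification arbitrarily far to the right.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $\delta>0$. If $g$ is measurable and polynomially bounded, and*

$$
\mathbb E\big[g(X(\delta))\mid Z^\delta\big]=0\quad\text{a.s.},
$$

*then $g=0$ almost everywhere.*

**Theorem 2.3.** *Let $(b_1,\Sigma_1)$ and $(b_2,\Sigma_2)$ satisfy Assumption 2.1, and let $\delta>0$.*

1. *If $b_1$ is not affine on $\mathbb R$ and $\pi_{b_1,\Sigma_1}=\pi_{b_2,\Sigma_2}$, then $b_1=b_2$ and $\Sigma_1=\Sigma_2$. It suffices that the two laws be proportional on some half-line $[z_0,\infty)$.*
2. *The law $\pi_{b_1,\Sigma_1}$ is Gaussian if and only if $b_1$ is affine. In that case, for each $\Sigma_2>0$ exactly one $b_2$ gives the same law.*

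The statistical consequences are as follows.

**Corollary 2.4.** *Let the effective pair $(b,\Sigma)$ satisfy Assumption 2.1, and let $\delta>0$. If $\mathcal B\ni b$ is a set of continuous functions which is compact for $\|\cdot\|_*$, then*

$$
\lim_{\varepsilon\to0}\limsup_{T\to\infty}\|\widehat b_T-b\|_*=0\quad\text{a.s.}
$$

*If instead $b=-A\cdot V'$, with $V_1',\dots,V_N'$ Lipschitz and linearly independent, then in the same limit the matrix (2.2) converges to a positive definite matrix, and the least squares solution converges to $A$.*

For instance, $\mathcal B$ may consist of all functions with $|\tilde b(0)|+\operatorname{Lip}(\tilde b)\le L$.

**Corollary 2.5.** *Let $\Theta$ be a set of pairs satisfying Assumption 2.1 with common Lipschitz and dissipativity constants, compact for $\|b-b'\|_*+|\Sigma-\Sigma'|$. If $(b,\Sigma)\in\Theta$ and $b$ is not affine, then for every $\delta>0$*

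$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\big(\|\widehat b_n-b\|_*+|\widehat\Sigma_n-\Sigma|\big)=0\quad\text{a.s.}
$$

## 3 Examples

### 3.1 A Double Well

Let $N=1$ and $A>0$. Let $V$ be smooth and even, with $V''(0)<0$ and $V'(x)=x$ for large $|x|$. By reversibility, the limit of the matrix in (1.3) is

$$
\mathcal M(\delta)=\mathbb E\big[V'(Z^\delta)V'(X(0))\big].
$$

It is continuous in $\delta$ and positive for small $\delta$. Let $J(t)=\partial X(t)/\partial X(0)>0$. Integration by parts in the initial point gives

$$
\delta\mathcal M(\delta)=\frac\Sigma A\,\mathbb E\Big[V''(Z^\delta)\int_0^\delta J\,dt\Big],\qquad
\Sigma\,\mathbb E\int_0^\delta J\,dt=\mathbb E\big[X(0)(X(0)-X(\delta))\big],
$$

where the second identity also uses reversibility. Hence $\int_0^\infty J\,dt$ is integrable. Since $Z^\delta\to0$ a.s. as $\delta\to\infty$, dominated convergence shows that $\delta\mathcal M(\delta)$ has a negative limit. Therefore $\mathcal M$ vanishes at some width. Corollary 2.4 applies at this width as at any other.

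### 3.2 The Ornstein–Uhlenbeck Model

If $b(x)=-a(x-m)$ on $\mathbb R$, then $Z^\delta$ is Gaussian with mean $m$ and variance

$$
\frac{2\Sigma}a\int_0^1(1-r)e^{-a\delta r}\,dr. \tag{3.1}
$$

For fixed $\Sigma$, this decreases strictly from $\infty$ to $0$ as $a$ increases. Each Gaussian histogram thus comes from a one-parameter family of equations. By Theorem 2.3, any smooth, nonzero, compactly supported change of the drift removes the ambiguity.

## 4 Proofs

Weighting paths by a large exponential of their average pushes them into the region where the drift is affine. The weighted paths are lowest at the two ends of the window, so the rest of the drift is felt only during a short time at each end. We isolate this contribution, continue it to complex weights, and show that it is a perturbed Laplace transform.

### 4.1 Gaussian Estimates

The process $\sqrt{a/\Sigma}\,(X(t/a)-m)$ solves (1.2) with $\Sigma=1$ and with a drift equal to $-x$ on some $[R,\infty)$, $R\ge0$. We call such drifts *normalised*. In terms of the normalised process,

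$$
Z^\delta=m+sS,\qquad S=\int_0^\ell X(t)\,dt,\qquad \ell=a\delta,\qquad s=\frac1\ell\sqrt{\Sigma/a}. \tag{4.1}
$$

In Sections 4.1 and 4.2, $\ell$ is fixed and all drifts are normalised, with a common $R$. Set

$$
\rho(x)=\gamma(x)\exp\Big(-\int_x^\infty(b(y)+y)\,dy\Big),\qquad \psi=\sqrt\rho,\qquad Q=\frac{\psi''}\psi=\frac{b^2}4+\frac{b'}2.
$$

Then $\rho$ is the multiple of the invariant density which equals $\gamma$ on $[R,\infty)$. Moreover, $\psi$ is integrable and $Q$ is bounded below. We write $\mathbb E_x^b$ for the expectation starting from $x$, and

$$
\mathbb E^b=\int\rho(x)\,\mathbb E^b_x\,dx,\qquad M_b(\theta)=\mathbb E^b[e^{\theta S}].
$$

The index $0$ refers to the drift $-x$. With $c(t)=1-e^{-t}$ and $v(t)=\int_0^t2c(r)^2dr$, we have

$$
u_0(t,x):=\mathbb E^0_x\,e^{\theta\int_0^tX}=e^{\theta c(t)x+\theta^2v(t)/2},\qquad M_0(\theta)=e^{(v+c^2)\theta^2/2}, \tag{4.2}
$$

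where $c=c(\ell)$, $v=v(\ell)$ and $v+c^2=2(\ell-c)$.

Unless stated otherwise, $\theta$ is real and tends to $+\infty$, and constants may depend on everything except $\theta$. The symbol $\mathcal O_K$ denotes a quantity which is $O(e^{v\theta^2/2-K\theta})$.

Let $f=\psi/\psi_0$ and $q=Q-Q_0$, so that $f=1$ and $q=0$ on $[R,\infty)$. By the formulas of Girsanov and Itô,

$$
\mathbb E_x^b[F]=f(x)^{-1}\,\mathbb E_x^0\Big[f(X(\ell))\,e^{-\int_0^\ell q(X)dt}F\Big] \tag{4.3}
$$

for functionals $F$ of the path on $[0,\ell]$. We call $b$ *tame* if $b(x)\ge-x$ near $-\infty$. In that case $f$ is bounded and $q$ is bounded below, since $2f'/f=b+x$ and $q=(b^2-x^2)/4+(b'+1)/2$.

**Lemma 4.1.** *There is $e_0>0$, depending only on $\ell$, such that for all $y\in\mathbb R$, $k\ge0$ and $\tau_0\ge0$, with $t_0=\tau_0/\theta$,*

$$
\mathbb E^0\Big[(1+|X(0)|)^ke^{\theta S};\ \min_{[t_0,\ell-t_0]}X\le y\Big]=O\big(e^{v\theta^2/2+c\theta(y+e_0-c\tau_0)}\big). \tag{4.4}
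$$

*Moreover, for every $K$,*

$$
\mathbb E^0\Big[e^{\theta S};\ \min_{[0,\ell/4]}X\le y,\ \min_{[3\ell/4,\ell]}X\le y\Big]=\mathcal O_K. \tag{4.5}
$$

*Proof.* The Cameron–Martin formula gives $\mathbb E^0[e^{\theta S}F(X)]=M_0(\theta)\,\mathbb E^0[F(X+\theta h)]$, where

$$
h(t)=\operatorname{Cov}(X(t),S)=2-e^{-t}-e^{-(\ell-t)}.
$$

The function $h$ is concave and symmetric about $\ell/2$, with $h(0)=h'(0)=c$. We use the Borell–TIS inequality [22]: the supremum of a bounded centred Gaussian process with variances at most $\varsigma^2$ exceeds its mean by $r>0$ with probability at most $e^{-r^2/2\varsigma^2}$.

After the shift, the event in (4.4) implies

$$
\max_{[0,\ell]}(-X)\ge\theta h(t_0)-y=c\theta+c\tau_0-y+O(1/\theta).
$$

With $e_1=\mathbb E^0\max(-X)$, its probability is $O(e^{-c^2\theta^2/2+c\theta(y+e_1-c\tau_0)})$. The shifted polynomial weight is at most a power of $\theta$ on $\{|X(0)|\le\theta^2\}$, and the complement of this set contributes $O(e^{-\theta^3})$. This proves (4.4) with $e_0=e_1+1$.

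The shifted event in (4.5) implies $-(X(r)+X(t))/2\ge c\theta-y$ for some $r\le\ell/4$ and $t\ge3\ell/4$. These variables have variance at most $(1+e^{-\ell/2})/2<1$, which gives (4.5). ∎

**Lemma 4.2.** *For every normalised $b$, every $y\in\mathbb R$ and every $k\ge0$,*

$$
\sup_{x\le y}\mathbb E^b_x[e^{\theta S}]=O\big(e^{v\theta^2/2+c\theta y}\big),\qquad
\mathbb E^b\Big[(1+|X(0)|)^ke^{\theta S};\min_{[0,\ell]}X\le y\Big]=O\big(e^{v\theta^2/2+c\theta(y+e_0)}\big).
$$

*Proof.* Since $b>0$ near $-\infty$, there is a tame drift $\bar b\ge b$ which equals $b$ on $[y,\infty)$. Drive the two equations by the same noise. Ordered initial points give $X\le\bar X$, and solutions started at the same $x>y$ agree until they reach $y$.

For $x\le y$, formula (4.3) gives $\mathbb E_x^be^{\theta S}\le\mathbb E_y^{\bar b}e^{\theta S}\le Cu_0(\ell,y)$. This proves the first estimate, and controls the initial points $x\le y$ in the second.

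For $x>y$ we have $\rho=\bar\rho$, so we may bound $\mathbb E^b$ by $\mathbb E^{\bar b}\le C\,\mathbb E^0$. We conclude by (4.4) with $\tau_0=0$. ∎

### 4.2 Preliminary Results

Throughout this section, $g$ is bounded with compact support in $(-\infty,R]$. We first reduce the window to its initial part. For $\tau_0>0$ and $t_0=\tau_0/\theta$, set

$$
G^-=f(X(0))\,e^{-\int_0^{t_0}q(X)dt},\qquad N_b=\mathbb E^0[G^-e^{\theta S}],\qquad N_b^g=\mathbb E^0[g(X(0))G^-e^{\theta S}].
$$

**Lemma 4.3.** *Let $b$ be tame and let $K>0$. If $\tau_0$ is large enough, then*

$$
M_b-M_0=2(N_b-M_0)+\mathcal O_K,\qquad \mathbb E^b[g(X(0))e^{\theta S}]=N_b^g+\mathcal O_K.
$$

*Proof.* By (4.3), $\mathbb E^b[F]=\mathbb E^0[G^-G^\circ G^+F]$, where $G^+$ is the time reversal of $G^-$ and $G^\circ=\exp(-\int_{t_0}^{\ell-t_0}q(X)\,dt)$. The three factors are bounded uniformly in $\theta$. Each equals $1$ unless the path visits $(-\infty,R]$ in the corresponding time interval. We have

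$$
G^-G^\circ G^+-1=(G^--1)+(G^+-1)+(G^--1)(G^+-1)+G^-G^+(G^\circ-1).
$$

The first two terms contribute equally, by reversibility. The third contributes $\mathcal O_K$ by (4.5). So does the fourth by (4.4), provided $c(R+e_0-c\tau_0)\le-K$.

For the second formula, write $G^\circ G^+-1=(G^+-1)+G^+(G^\circ-1)$. The same two estimates apply, because $g(X(0))\neq0$ implies $X(0)\le R$. ∎

Next we localise in space. Let $\beta$ be a Brownian motion with generator $\partial_x^2$, with expectation $\mathbf E_x$. By the Markov property and Girsanov's formula,

$$
N_b=\int\psi(x)\,\mathbf E_x\Big[e^{\int_0^{t_0}(\theta\beta-Q(\beta))dt}\,\psi_0(\beta(t_0))\,u_0(\ell-t_0,\beta(t_0))\Big]dx, \tag{4.6}
$$

and $N_b^g$ has the additional factor $g(x)$. Take $B>R$ and $\chi\in C_c^\infty(\mathbb R;[0,1])$ with $\chi=1$ on $[-B,B]$. Put

$$
j(x)=x\chi(x),\qquad \tilde\psi=\chi\psi+(1-\chi)e^{-\sqrt{1+x^2}},\qquad \tilde Q=\tilde\psi''/\tilde\psi.
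$$

The functions $j$ and $\tilde Q$ are bounded with all their derivatives, and $\tilde\psi$ belongs to every Sobolev space $H^k$. Define $\tilde N_b$ and $\tilde N_b^g$ by replacing $\psi$, $\theta\beta$, $Q$, $\psi_0$ in (4.6) with $\tilde\psi$, $\theta j(\beta)$, $\tilde Q$, $\chi\psi_0$.

**Lemma 4.4.** *Given $K$ and $\tau_0$, for all sufficiently large $B$,*

$$
N_{b_1}-N_{b_2}=\tilde N_{b_1}-\tilde N_{b_2}+\mathcal O_K,\qquad N_b^g=\tilde N_b^g+\mathcal O_K.
$$

*Proof.* Paths which stay in $(R,\infty)$ contribute to neither side. Paths which stay in $[-B,B]$ contribute equally to both.

For any other path, let $\underline\beta\le R$ be its minimum and $\omega$ its oscillation on $[0,t_0]$. Then either $\underline\beta\le-B$ or $\omega\ge B-R$. For large $\theta$ we have $c_1:=c(\ell-t_0)\in[c/2,1]$, so in both cases

$$
c_1\underline\beta\le2R-cB/2+\omega.
$$

Both $\theta\int\beta\,dt$ and $\theta\int j(\beta)\,dt$ are at most $\tau_0(R+\omega)$. Hence, for $\theta\ge\tau_0$, the expression inside $\mathbf E_x$ is bounded, with or without tildes, by

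$$
C\exp\big(v\theta^2/2+\theta(2R-cB/2)+3\theta\omega\big).
$$

The reflection principle gives $\mathbf E_xe^{3\theta\omega}\le4e^{36\tau_0\theta}$. Since $\psi$ and $\tilde\psi$ are integrable, it suffices to take $cB/2\ge K+2R+36\tau_0$. ∎

We now pass to the fast time $\tau=\theta t$ and put $z=1/\theta$. For two drifts $b_1,b_2$, let $\mathcal A_i=z(\partial_x^2-\tilde Q_i)+j$. For $0\le\tau\le\tau_0$, define

$$
P(\tau)=e^{\tau\mathcal A_1}\tilde\psi_1,\qquad w(\tau)=e^{(\tau_0-\tau)\mathcal A_2}\big[\chi\psi_0\,u_0(\ell-t_0,\cdot)\big].
$$

By the Feynman–Kac formula and the symmetry of $\mathcal A_1$ in $L^2(\mathbb R)$,

$$
\tilde N_{b_1}=\langle P(\tau_0),w(\tau_0)\rangle,\qquad \tilde N_{b_2}=\langle\tilde\psi_2,w(0)\rangle,\qquad \tilde N^g_{b_2}=\langle g\tilde\psi_2,w(0)\rangle. \tag{4.7}
$$

Conjugating the semigroup by $e^{c\theta x}$, which amounts to a Cameron–Martin shift of $\beta$, we obtain

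$$
w(\tau,x)=e^{v\theta^2/2+c\theta x-c^2\theta\tau}\phi(\tau,x),\qquad \phi(\tau)=e^{(\tau_0-\tau)(\mathcal A_2+2c\partial_x)}\eta_z, \tag{4.8}
$$

where

$$
\eta_z(x)=\chi(x)\psi_0(x)\exp\Big(x\,\frac{c(\ell-\tau_0z)-c}z+\frac{v(\ell-\tau_0z)-v+2c^2\tau_0z}{2z^2}\Big).
$$

Since $v'(\ell)=2c^2$, the function $\eta_z$ is entire in $z$. The formulas for $P$ and $\phi$ therefore make sense for complex $z$ with $\operatorname{Re}z\ge0$.

**Lemma 4.5.** *For $|z|\le1$ and $\operatorname{Re}z\ge0$, each derivative of $P$ and $\phi$ in $(\tau,x)$ is bounded uniformly in $(\tau,x,z)$, and is holomorphic in $z$ in the interior of this set. Moreover,*

$$
\phi(0,x)=\phi_0(x)+O(|z|)
$$

*uniformly in $x$, where $\phi_0$ is continuous, and positive for $|x|\le B-2c\tau_0$.*

*Proof.* The Fourier multipliers $z\partial_x^2$ and $z\partial_x^2+2c\partial_x$ generate contraction semigroups on each $H^k$, holomorphic in $z$ for $\operatorname{Re}z>0$. Multiplication by $j-z\tilde Q_i$ is uniformly bounded on $H^k$. The perturbation series therefore gives uniform bounds and holomorphy for the full semigroups.

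Derivatives in $\tau$ amount to applying the generator to the data, which are bounded in every $H^k$. The first claim follows by Sobolev embedding.

The generators at $z$ and at $0$ differ by $z(\partial_x^2-\tilde Q_2)$, and $\eta_z-\eta_0=O(|z|)$ in every $H^k$. Duhamel's formula gives the second claim, with

$$
\phi_0(x)=\eta_0(x+2c\tau_0)\exp\int_0^{\tau_0}j(x+2cr)\,dr. \qquad\blacksquare
$$

The next lemma shows that a perturbed Laplace transform still detects the edge of a support.

**Lemma 4.6.** *Let $D\in L^\infty(\mathbb R)$ be nonzero with compact essential support, and let $x_*$ be the maximum of this support. Let $k(x,\theta)$ be continuous, and holomorphic in $\operatorname{Re}\theta>1$. Assume that $|k(x,\theta)-k_0(x)|\le C/|\theta|$ on the support of $D$, where $k_0$ is continuous and $k_0(x_*)\ne0$. Then*

$$
\limsup_{\theta\to+\infty}\frac1\theta\log\Big|\int D(x)e^{c\theta x}k(x,\theta)\,dx\Big|=cx_*.
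$$

*Proof.* The upper bound is immediate. If the inequality were strict, there would be $\epsilon_1>0$ such that $|k_0|$ is bounded away from zero on $I=[x_*-\epsilon_1,x_*]$ and

$$
H(\theta):=\int_ID(x)e^{c\theta(x-x_*)}k(x,\theta)\,dx=O(e^{-c\epsilon_1\theta})
$$

on the positive axis.

Let $n(r)=\|De^{cr(x-x_*)}\|_{L^2(I)}$. We apply Plancherel's theorem to the part of $H$ containing $k_0$. To the remainder we apply Minkowski's inequality and $\int|r+i\xi|^{-2}d\xi=\pi/r$. For $r>1$ this gives

$$
\big(C^{-1}-Cr^{-1/2}\big)\,n(r)\le\|H(r+i\,\cdot)\|_{L^2(\mathbb R)}\le C\,n(r). \tag{4.9}
$$

Thus $H$ lies in the Hardy space of $\{\operatorname{Re}\theta>1\}$, and $H(\theta)=\int_0^\infty e^{-\theta y}\mathfrak h(y)\,dy$ with $e^{-y}\mathfrak h\in L^2$.

The function $\int_0^{c\epsilon_1}e^{\theta(c\epsilon_1-y)}\mathfrak h(y)\,dy$ is entire of exponential type. It is bounded on the closed left half-plane and, by the decay of $H$, on the positive axis. By the Phragmén–Lindelöf principle in the two right quadrants and Liouville's theorem, it is constant. It tends to zero at $-\infty$, so $\mathfrak h=0$ a.e. on $(0,c\epsilon_1)$.

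Plancherel's theorem and (4.9) now give $n(r)=O(e^{-c\epsilon_1r})$ as $r\to\infty$. This forces $D=0$ a.e. on $I$, contradicting the definition of $x_*$. ∎

We can now state the result on which both theorems rest.

**Proposition 4.7.** *For normalised drifts, the identity*

$$
\limsup_{\theta\to+\infty}\frac1\theta\log\big|e^{-v\theta^2/2}E(\theta)\big|=cx_*
$$

*holds in each of the following cases:*

1. *$E(\theta)=\mathbb E^b[g(X(0))e^{\theta S}]$, where $g\in L^\infty$ is nonzero with compact essential support, whose maximum is $x_*$;*
2. *$E=M_{b_1}-M_{b_2}$, where $b_1\neq b_2$ and $x_*=\sup\{x:b_1(x)\ne b_2(x)\}$.*

*Proof.* Enlarge $R$ so that $R\ge x_*$, and fix $K>c|x_*|$. Terms $\mathcal O_K$ then do not affect the claim.

By Lemma 4.2, replacing each drift by a tame one which agrees with it on $[y,\infty)$ changes $E$ by $\mathcal O_K$, provided $y$ is sufficiently negative. This does not change $x_*$, so we assume that the drifts are tame. We choose $\tau_0$ as in Lemma 4.3, and then $B>|x_*|+2c\tau_0+1$ as in Lemma 4.4.

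*Case 1.* Take $b_2=b$. Lemmas 4.3 and 4.4, together with (4.7) and (4.8), give

$$
E(\theta)=e^{v\theta^2/2}\int g\tilde\psi\,e^{c\theta x}\phi(0,x)\,dx+\mathcal O_K.
$$

The claim follows from Lemmas 4.5 and 4.6.

*Case 2.* Lemmas 4.3 and 4.4 give $E=2(\tilde N_{b_1}-\tilde N_{b_2})+\mathcal O_K$. Let

$$
D=\tilde\psi_1-\tilde\psi_2=\chi(\psi_1-\psi_2)\in C_c^\infty(\mathbb R).
$$

By the definition of $\rho$, we have $\psi_1=\psi_2$ on $[x,\infty)$ exactly when $b_1=b_2$ there. Hence the support of $D$ has maximum $x_*$.

Put $u=P/\tilde\psi_1$ and $\tilde b=2\tilde\psi_1'/\tilde\psi_1$. Then

$$
u_\tau=z(u_{xx}+\tilde bu_x)+ju,\qquad u(0,\cdot)=1.
$$

Since $(\tilde Q_1-\tilde Q_2)\tilde\psi_1=(\partial_x^2-\tilde Q_2)D$, we have

$$
\frac d{d\tau}\langle P,w\rangle=-z\big\langle(\tilde Q_1-\tilde Q_2)P,w\big\rangle=-\big\langle D,\,z(\partial_x^2-\tilde Q_2)(uw)\big\rangle.
$$

The equations for $u$ and $w$ yield

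$$
z(\partial_x^2-\tilde Q_2)(uw)=-(uw)_\tau+z\big[2u_xw_x+(2u_{xx}+\tilde bu_x)w\big].
$$

We integrate over $[0,\tau_0]$ and use (4.7). The boundary term at $\tau=0$ cancels $\langle D,w(0)\rangle$. By (4.8), what remains is

$$
e^{-v\theta^2/2}(\tilde N_{b_1}-\tilde N_{b_2})=\int De^{c\theta x}\Big[e^{-c^2\theta\tau_0}(u\phi)(\tau_0,x)-\int_0^{\tau_0}e^{-c^2\theta\tau}\Gamma(\tau,x)\,d\tau\Big]dx, \tag{4.10}
$$

where

$$
\Gamma=2c\,u_x\phi+z\big[2u_x\phi_x+(2u_{xx}+\tilde bu_x)\phi\big].
$$

By Lemma 4.5, on the support of $D$ each derivative of $\Gamma$ is holomorphic and uniformly bounded for $\operatorname{Re}\theta>1$. From $u(0,\cdot)=1$ and $u_\tau(0,\cdot)=j$ we obtain

$$
\Gamma(0,x)=0,\qquad \Gamma_\tau(0,x)=2c\,j'(x)\phi_0(x)+O(|z|).
$$

Define

$$
k(x,\theta)=\Gamma_\tau(0,x)+\frac1{c^2\theta}\Big[\Gamma_{\tau\tau}(0,x)+\int_0^{\tau_0}e^{-c^2\theta\tau}\Gamma_{\tau\tau\tau}(\tau,x)\,d\tau\Big].
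$$

Three integrations by parts in $\tau$ turn (4.10), for real $\theta$, into

$$
e^{-v\theta^2/2}(\tilde N_{b_1}-\tilde N_{b_2})=-\frac1{c^4\theta^2}\int De^{c\theta x}k(x,\theta)\,dx+O\big(e^{c\theta x_*-c^2\tau_0\theta}\big).
$$

The function $k$ satisfies the hypotheses of Lemma 4.6 with $k_0=2cj'\phi_0$, and $k_0(x_*)=2c\phi_0(x_*)>0$. The remainder has a strictly smaller exponential rate, so the claim follows. ∎

### 4.3 Proof of the Main Results

*Proof of Theorem 2.2.* After normalising and reversing time, the hypothesis gives

$$
\mathbb E^b[g(X(0))e^{\theta S}]=0\qquad\text{for all }\theta>0.
$$

We first show that $g$ vanishes far to the right. The measures $\mathbb E^b$ and $\mathbb E^0$ agree on paths which stay in $(R,\infty)$. We apply Lemma 4.2 with $y=R$ to both, and use (4.2). With $R_1=R+e_0$, it follows that the entire function

$$
\Phi(\zeta)=e^{-R_1\zeta}\int_R^\infty g(x)\gamma(x)e^{\zeta x}\,dx
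$$

is bounded on the positive axis. The growth condition on $g$ also gives $|\Phi(\zeta)|\le Ce^{(\operatorname{Re}\zeta)^2}$ for $\operatorname{Re}\zeta\ge0$. Let $C_0$ be a constant which serves for both bounds.

Take $\nu>0$ and $\varphi\in(0,\pi/2)$ with $\cot\varphi\le2\nu$. Then $|e^{i\nu\zeta^2}\Phi(\zeta)|\le C_0$ on the rays $\arg\zeta=0$ and $\arg\zeta=\varphi$. This function has order at most two, and the sector has opening less than $\pi/2$. By the Phragmén–Lindelöf principle, the bound holds throughout the sector.

Letting $\varphi\uparrow\pi/2$ and then $\nu\downarrow0$, we find $|\Phi|\le C_0$ in the first quadrant. The fourth quadrant is treated in the same way. The Paley–Wiener theorem now shows that $g=0$ a.e. on $(R_1,\infty)$.

Suppose that $g\neq0$, and let $x_*<\infty$ be the maximum of its essential support. By Lemma 4.2, the part of $g$ on $(-\infty,x_*-1)$ contributes $O(e^{v\theta^2/2+c\theta(x_*-1)})$ to $\mathbb E^b[g(X(0))e^{\theta S}]$. The total is zero, so the part on $[x_*-1,x_*]$ obeys the same bound. This contradicts Case 1 of Proposition 4.7. ∎

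*Proof of Theorem 2.3.* Consider one pair, with its own values of $\ell,c,v,s,m$. Let $\hat b$ be its normalised drift and $\kappa=1/\int\rho$. By (4.1) and (4.2),

$$
\Lambda(\lambda):=\mathbb E\,e^{\lambda Z^\delta}=\kappa e^{m\lambda}M_{\hat b}(s\lambda)=\kappa\,e^{m\lambda+s^2(v+c^2)\lambda^2/2}+\mathcal R(\lambda). \tag{4.11}
$$

If $b$ is affine, then $\mathcal R=0$. Otherwise, Case 2 of Proposition 4.7, applied to $\hat b$ and $-x$, gives

$$
\limsup_{\lambda\to+\infty}2\lambda^{-2}\log|\mathcal R(\lambda)|=s^2v>0. \tag{4.12}
$$

Now let $b_1$ be non-affine, and let $\pi_{b_1,\Sigma_1}=C\pi_{b_2,\Sigma_2}$ on $[z_0,\infty)$ with $C>0$. Then $\Lambda_1=C\Lambda_2+O(e^{z_0\lambda})$ as $\lambda\to+\infty$. Comparing the leading terms in (4.11), we obtain

$$
s_1^2(v_1+c_1^2)=s_2^2(v_2+c_2^2),\qquad m_1=m_2,\qquad \kappa_1=C\kappa_2.
$$

Hence $\mathcal R_1-C\mathcal R_2=O(e^{z_0\lambda})$. By (4.12), $b_2$ is not affine and $s_1^2v_1=s_2^2v_2$. The two pairs therefore share the value of

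$$
1-\frac v{v+c^2}=\frac{(1-e^{-\ell})^2}{2(\ell-1+e^{-\ell})}.
$$

The derivative of the right-hand side has the sign of $\ell-\sinh\ell<0$. Thus $\ell_1=\ell_2$, and then $s_1=s_2$. Since $a=\ell/\delta$ and $\Sigma=as^2\ell^2$, we get $a_1=a_2$ and $\Sigma_1=\Sigma_2$.

Finally, (4.11) shows that $M_{\hat b_1}-M_{\hat b_2}$ grows at most exponentially. As $v>0$, Proposition 4.7 forces $\hat b_1=\hat b_2$. This proves the first statement.

By (4.11), $\pi_{b_1,\Sigma_1}$ is never a point mass, and by (3.1) every nondegenerate Gaussian law arises from an affine drift. The first statement thus shows that a non-affine drift cannot produce a Gaussian law. The rest of the second statement follows from the monotonicity of (3.1). ∎

*Proof of Corollary 2.4.* The process $Z^\varepsilon$ is continuously differentiable for $t\ge\delta$. Integrating by parts, and using $X^\varepsilon(T)/T\to0$ a.s., we see that $R_T(\tilde b)(\xi)$ is, up to a term which vanishes uniformly in $\xi$, the time average of

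$$
-e^{i\xi Z^\varepsilon(t)}\Big[\frac{i\xi}\delta X^\varepsilon(t)\big(X^\varepsilon(t)-X^\varepsilon(t-\delta)\big)+\tilde b(X^\varepsilon(t))\Big].
$$

This is a continuous functional of the path on $[t-\delta,t]$. By the ergodic theorem, $R_T(\tilde b)$ converges a.s. in $L^2(\gamma)$ to its expectation. By homogenization and the uniform moment bounds, this expectation converges as $\varepsilon\to0$ to the corresponding quantity $R^0(\tilde b)$ for (1.2). Undoing the integration by parts, and using that the Itô integral has mean zero, we find

$$
R^0(\tilde b)(\xi)=\mathbb E\big[e^{i\xi Z^\delta}(b-\tilde b)(X(\delta))\big].
$$

If $R^0(\tilde b)=0$, then $\mathbb E[(b-\tilde b)(X(\delta))\mid Z^\delta]=0$, and Theorem 2.2 gives $\tilde b=b$.

The map $R_T$ is Lipschitz for $\|\cdot\|_*$ with constant $T^{-1}\int_0^T(1+|X^\varepsilon|^2)\,dt$. Both limits are therefore uniform on the compact set $\mathcal B$. By minimality,

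$$
\|R^0(\widehat b_T)\|_{L^2(\gamma)}\le2\sup_{\tilde b\in\mathcal B}\|R_T(\tilde b)-R^0(\tilde b)\|_{L^2(\gamma)}.
$$

The first claim follows, since $R^0$ is continuous on $\mathcal B$ and has $b$ as its only zero.

In the linear case, the limit of (2.2) has the quadratic form

$$
e\mapsto\int\big|\mathbb E[e^{i\xi Z^\delta}\,e\cdot V'(X(\delta))]\big|^2\gamma(\xi)\,d\xi,
$$

which is positive definite by Theorem 2.2. The normal equations thus converge to a nonsingular system. Its solution is $A$, because $R^0(b)=0$. ∎

*Proof of Corollary 2.5.* The ergodic theorem and homogenization give

$$
\lim_{\varepsilon\to0}\lim_{n\to\infty}d(\widehat\pi_n,\pi_{b,\Sigma})=0\quad\text{a.s.}
$$

By minimality, $d(\pi_{\widehat b_n,\widehat\Sigma_n},\pi_{b,\Sigma})\le2d(\widehat\pi_n,\pi_{b,\Sigma})$.

The map $(\tilde b,\tilde\Sigma)\mapsto\pi_{\tilde b,\tilde\Sigma}$ is continuous on $\Theta$. Indeed, along a convergent sequence the invariant densities converge in $L^1$ by dominated convergence, and solutions with the same initial point and noise converge by Gronwall's lemma. By Theorem 2.3, only $(b,\Sigma)$ is mapped to $\pi_{b,\Sigma}$. Compactness of $\Theta$ concludes the proof. ∎

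## 5 Conclusion

For the drifts considered here, a moving average of any fixed width retains enough information to identify the effective equation. It is a complete instrument for the current state. Outside the Ornstein–Uhlenbeck family, its histogram alone determines both coefficients, whereas the raw histogram determines only their ratio.

The following questions remain open.

1. Our proofs use the exact affine tail. We do not know whether the theorems hold for all dissipative drifts, or whether Theorem 2.2 extends to all square-integrable $g$.
2. We have no stability estimates. The information is extracted from exponentially small terms, so we expect slow nonparametric rates.
3. In several dimensions Lemma 4.6 would have to be replaced by a uniqueness theorem for a perturbed Radon transform. For the exponential filter of [2] the window has no finite end, and the localisation of Section 4.1 fails.
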